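# Robustness and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an algorithm that asymptotically minimizes the training error generalizes if and only if it is robust in the following sense: the sample space has finite partitions on which the loss at a training sample is close, on average, to the loss at a testing sample from the same cell. In a learnable problem this is also equivalent to consistency, which answers a question of Xu and Mannor. We also show that generalization can always be had at the optimal rate. If some algorithm has worst-case excess risk $\epsilon$ with $n$ samples, then on every training set of size at least $2n$ its bagged version minimizes the training error to within $\epsilon$ and has leave-one-out instability at most $30\epsilon$. Neither result assumes uniform convergence.

## 1. Introduction

Two things are commonly asked of a learning algorithm. It should be *consistent*, meaning that its risk approaches the best risk in the hypothesis set. It should also *generalize*, meaning that its training error reflects its risk. A basic question is what the first requirement forces upon an algorithm, and whether the second costs anything extra.

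The classical answer rests on uniform convergence, under which empirical risk minimization (ERM) has both properties. Outside binary classification, however, a problem can be learnable although uniform convergence and ERM both fail (Shalev-Shwartz et al., 2010). An optimal algorithm can even have a constant gap between training error and risk (Koren et al., 2022).

A second answer rests on stability (Bousquet and Elisseeff, 2002; Mukherjee et al., 2006). Shalev-Shwartz et al. (2010) proved that every learnable problem can be learned by a stable algorithm that nearly minimizes the training error. Their constructions run a given learner on a small subsample. With a subsample of size $k$ out of $m$, this yields a guarantee of order $\epsilon(k)+k/m$, where $\epsilon(\cdot)$ is the original rate. Even for the best $k$, a rate of $m^{-1/2}$ degrades to $m^{-1/3}$. We know of no earlier general bound that avoids this loss.

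Xu and Mannor (2010) proposed a third approach, *robustness*. An algorithm is robust if the sample space can be cut into finitely many cells so that a testing sample has about the same loss as a training sample in its cell. They showed that this implies generalization, and their bounds were later refined (Kawaguchi et al., 2022; Than et al., 2025). Their converse concerns a weak form of robustness that compares only the average losses of whole samples and involves no cells. They asked whether robustness is necessary for consistency, at least among algorithms that asymptotically minimize the training error. Suitable partitions are known to exist for VC classes and for separable universal Glivenko–Cantelli classes (Adams and Nobel, 2012; van Handel, 2013), but these are cases of uniform convergence.

In this paper we settle both the question about robustness and the question about rates. The common reason is that, in a learnable problem, the hypotheses that nearly minimize the training error form a simple set, however complex the whole hypothesis set may be. Our main contributions are as follows.

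1. We bound the Rademacher complexity of the near-minimizers, on every training set, by 13 times the minimax excess risk at half the sample size.
2. We show that bagging turns any learner into a stable approximate minimizer of the training error, losing only constant factors. The equivalence of learnability and stability therefore holds at the optimal rate. For *uniform* stability, in contrast, the drop to $m^{-1/3}$ is unavoidable.
3. We prove that an asymptotic minimizer of the training error generalizes if and only if it is robust on finite partitions. This holds for each distribution separately and needs no uniform rates.
4. We deduce that in a learnable problem such an algorithm is consistent if and only if it is robust, with a number of cells that does not depend on the distribution.

Our notion of robustness averages within cells, and the partition may depend on the distribution. Both changes preserve the generalization argument of Xu and Mannor, and the converse is false without the averaging.

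Section 2 defines this notion. Section 3 bounds the complexity of near-minimizers, and Section 4 derives the results on rates. Section 5 gives examples that mark the limits of the theory. Section 6 proves that robustness is necessary.

### 1.1 Preliminaries

A learning problem consists of a sample space $\mathcal Z$, a hypothesis set $\mathcal H$ and a loss $l:\mathcal H\times\mathcal Z\to[0,1]$. As is customary, we leave questions of measurability aside. For a distribution $\mu$, write $\mu f=\mathbb E_{z\sim\mu}f(z)$ and
$$L_\mu(h)=\mathbb E_{z\sim\mu}\,l(h,z),\qquad L_\mu^*=\inf_h L_\mu(h),\qquad e_\mu(h)=L_\mu(h)-L_\mu^* .$$
A training set $\mathbf s=(s_1,\dots,s_m)$ has empirical distribution $\mu_{\mathbf s}$. We write $L_{\mathbf s},L_{\mathbf s}^*,e_{\mathbf s}$ for the same quantities under $\mu_{\mathbf s}$, and $\mathbf s^{\setminus i}$ for $\mathbf s$ with $s_i$ deleted.

An algorithm $\mathcal A$ maps $\mathbf s$ to a possibly random hypothesis $\mathcal A_{\mathbf s}\in\mathcal H$. We write $\bar l(\mathcal A_{\mathbf s},z)$ for its loss averaged over its internal randomness. It is an *$(n,\epsilon)$-learner* if $\mathbb E\,e_\mu(\mathcal A_{\mathbf t})\le\epsilon$ for every $\mu$, where $\mathbf t\sim\mu^n$. The infimum of the achievable $\epsilon$ is the *minimax excess risk* $\epsilon^*(n)$. The problem is *learnable* if $\epsilon^*(n)\to0$.

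The *optimism* of the training optimum is
$$V(\mathbf s)=L_\mu^*-L_{\mathbf s}^*,\qquad J_\mu(m)=\mathbb E_{\mathbf s\sim\mu^m}V(\mathbf s)\ge0 .$$
For every hypothesis $h$,
$$L_\mu(h)-L_{\mathbf s}(h)=e_\mu(h)+V(\mathbf s)-e_{\mathbf s}(h). \tag{1}$$
In particular, $\mathbb E\,e_{\mathbf s}(h)=e_\mu(h)+J_\mu(m)$ for fixed $h$.

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use two standard facts.

*Bounded differences.* Suppose that changing one of $m$ independent samples changes $f_m$ by at most $c/m$. Then $\operatorname{Var}f_m\le c^2/(4m)$ and $\Pr(|f_m-\mathbb Ef_m|>t)\le2e^{-2mt^2/c^2}$. Hence $f_m-\mathbb Ef_m\to0$ almost surely. This applies to $V$ with $c=1$.

*Contraction* (Meir and Zhang, 2003). If $b,a_1,\dots,a_m$ are bounded functions of $\theta$ and $\phi$ is 1-Lipschitz, then
$$\mathbb E\sup_\theta\Big[b(\theta)+\sum_i\sigma_i\phi(a_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[b(\theta)+\sum_i\sigma_ia_i(\theta)\Big].$$

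## 2. Mean Robustness of Learning Algorithms

Xu and Mannor call $\mathcal A$ *$(K,\epsilon)$-robust* if there is a partition of $\mathcal Z$ into $K$ cells, not depending on $\mathbf s$, such that $|l(\mathcal A_{\mathbf s},s_i)-l(\mathcal A_{\mathbf s},z)|\le\epsilon$ whenever $s_i$ and $z$ share a cell. Their *pseudo robustness* exempts some of the training samples. Two examples show what a converse can hope to say. The first shows that the worst point of a cell cannot be controlled.

**Example 1.** Let $\mu$ be uniform on $[0,1)$, let $\mathcal H$ consist of the finite subsets of $[0,1)$, and let $l(h,z)=\mathbf 1(z\in h)$. The algorithm
$$\mathcal A_{\mathbf s}=\{s_1+j/m \bmod 1:\ 1\le j<m\}$$
almost surely has zero risk and zero training error. Yet for every finite partition, with probability tending to one, every training sample shares its cell with a point of loss one.

*Proof.* For each cell $C$, the function $x\mapsto\frac1m\sum_{j=0}^{m-1}\mathbf 1_C(x+j/m \bmod 1)$ tends to $\mu(C)$ in $L^2$, as its Fourier series shows. So $\mathcal A_{\mathbf s}$ meets every cell of positive measure with probability tending to one. ∎

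The second shows that some condition on the problem is needed.

**Example 2.** Let $x$ be uniform on $[0,1]$, and let the label $y\in\{\pm1\}$ be $+1$ with probability $3/4$, independently of $x$. Let $\mathcal H$ contain all classifiers, with the 0–1 loss. Predict the training label at each training input and $+1$ elsewhere. This algorithm is an ERM with zero excess risk, but its training error is $0$ and its risk is $1/4$. Here $J_\mu(m)=1/4$ for every $m$.

For asymptotic minimizers of the training error, these turn out to be the only obstacles. The first is removed by averaging.

**Definition 1.** Let $\mathcal C$ be a finite partition of $\mathcal Z$, and let $C(z)$ be the cell containing $z$. The *mean robustness* of $h$ on $\mathbf s$, relative to $\mu$ and $\mathcal C$, is
$$r_{\mathcal C}(h,\mathbf s)=\frac1m\sum_{i=1}^m\mathbb E_{z\sim\mu}\Big[\,|l(h,s_i)-l(h,z)|\ \Big|\ z\in C(s_i)\Big].$$

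Cells of measure zero almost surely contain no training sample and are ignored. A $(K,\epsilon)$-robust algorithm has $r_{\mathcal C}(\mathcal A_{\mathbf s},\mathbf s)\le\epsilon$. For a pseudo robust algorithm, one adds the fraction of exempt samples. Than et al. (2025) used similar averages to obtain upper bounds. Since the absolute value is inside the average, differences of opposite sign cannot cancel.

The argument of Xu and Mannor needs only this average. Put $\Delta_{\mathcal C}(\mathbf s)=\sum_{C\in\mathcal C}|\mu_{\mathbf s}(C)-\mu(C)|$.

**Theorem 1** (after Xu and Mannor). *For every $h$,*
$$|L_\mu(h)-L_{\mathbf s}(h)|\le r_{\mathcal C}(h,\mathbf s)+\Delta_{\mathcal C}(\mathbf s).$$
*If $\mathcal C$ has $K$ cells and $\mathbf s\sim\mu^m$, then $\mathbb E\Delta_{\mathcal C}(\mathbf s)\le\sqrt{K/m}$.*

*Proof.* Let $a_C=\mathbb E[l(h,z)\mid z\in C]$. The sum $\sum_C\mu_{\mathbf s}(C)a_C$ is within $r_{\mathcal C}(h,\mathbf s)$ of $L_{\mathbf s}(h)$ and within $\Delta_{\mathcal C}(\mathbf s)$ of $L_\mu(h)$. Moreover, $\mathbb E\Delta_{\mathcal C}\le\sum_C\sqrt{\mu(C)/m}\le\sqrt{K/m}$. ∎

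## 3. Complexity of Near-Minimizers

In this section we measure how well hypotheses can fit random signs when they are charged for their excess training error.

**Definition 2.** For $\mathbf s\in\mathcal Z^m$, let
$$R(\mathbf s)=\mathbb E_\sigma\sup_{h\in\mathcal H}\Big[\frac1m\sum_{i=1}^m\sigma_i\,l(h,s_i)-2e_{\mathbf s}(h)\Big].$$

The set $\{h:e_{\mathbf s}(h)\le\eta\}$ then has Rademacher complexity at most $R(\mathbf s)+2\eta$. Localized and offset complexities of this kind are familiar from upper bounds (Bartlett et al., 2005; Koltchinskii, 2006). Liang et al. (2015) also related them to lower bounds for the squared loss. The next theorem holds for every loss.

**Theorem 2.** *For every $n\ge1$, every $m\ge2n$ and every $\mathbf s\in\mathcal Z^m$,*
$$R(\mathbf s)\le13\,\epsilon^*(n).$$

The proof gives the points of $\mathbf s$ random exponential weights, as in the Bayesian bootstrap (Rubin, 1981). A hypothesis tailored to the weights gains some amount $\Gamma$ over the unweighted optimum. A good learner recovers nearly all of this gain from a sample. We show that a sample can reveal only a fixed fraction of it, so $\Gamma$ must be small.

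*Proof.* Let $\mathcal A$ be an $(n,\epsilon)$-learner. For $w\in[0,\infty)^m$ define
$$\Phi(w)=\inf_h\sum_{i=1}^m w_i\,l(h,s_i).$$
This function is concave and positively homogeneous. Writing $\mathbf 1$ for the all-ones vector, we have
$$R(\mathbf s)=\frac2m\big[\Phi(\mathbf 1)-\mathbb E\,\Phi(\mathbf 1-\sigma/2)\big]. \tag{2}$$
Let $w_1,\dots,w_m$ be independent exponential variables of mean one, and put
$$\Gamma=\Phi(\mathbf 1)-\mathbb E\,\Phi(w)\ge0,\qquad c=\frac1{2\ln2}<0.7214 .$$
If $v=(1-c)\mathbf 1+c\,\mathbb E[w\mid\mathcal G]$ for some $\sigma$-field $\mathcal G$, then concavity and Jensen's inequality give
$$\Phi(\mathbf 1)-\mathbb E\,\Phi(v)\le c\,\Gamma. \tag{3}$$

**Step 1: a sample from the weighted set.** Let $W=\sum_iw_i$ and $p=w/W$. Then $W$ and $p$ are independent, $\mathbb EW=m$, and $\mathbb Ep=\mathbf 1/m$. In particular, $\mathbb E\Phi(w)=m\,\mathbb E\Phi(p)$.

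Given $w$, draw $N\sim\mathrm{Poisson}(W)$ and, independently, i.i.d. indices $I_1,I_2,\ldots$ with law $p$. The pair $(W,N)$ is independent of $(p,I_1,I_2,\dots)$. Let $N_i$ count the occurrences of $i$ among $I_1,\dots,I_N$.

The likelihood of the observation $(N,I_1,\dots,I_N)$ is $\frac1{N!}\prod_iw_i^{N_i}e^{-w_i}$. So the posterior law of $w_i$ is Gamma with shape $1+N_i$ and rate $2$, and its mean is
$$\hat w_i=(1+N_i)/2 .$$
Given $w$, the $N_i$ are independent Poisson variables with means $w_i$. Unconditionally they are therefore independent, with $\Pr(N_i=k)=2^{-k-1}$ for $k\ge0$.

**Step 2: the sample reveals at most a fraction $c$ of the gain.** Let $N_i'=\lfloor w_i/\ln2\rfloor$. The vector $N'$ has the same law as $(N_1,\dots,N_m)$. Since the exponential law is memoryless, $w_i-N_i'\ln2$ is independent of $N_i'$. As $\mathbb Ew_i=\mathbb EN'_i=1$, it follows that
$$\mathbb E[w_i\mid N']=1+(N_i'-1)\ln2 .$$
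Hence $(1+N_i')/2=(1-c)+c\,\mathbb E[w_i\mid N']$, and (3) gives
$$\Phi(\mathbf 1)-\mathbb E\,\Phi(\hat w)\le c\,\Gamma. \tag{4}$$

**Step 3: the learner recovers most of the gain.** Fix any $h_0\in\mathcal H$. If $N\ge n$, let $\hat h$ be the output of $\mathcal A$ on $(s_{I_1},\dots,s_{I_n})$. Otherwise let $\hat h=h_0$. Since $\hat h$ depends on $w$ only through the observation,
$$\mathbb E\sum_iw_i\,l(\hat h,s_i)=\mathbb E\sum_i\hat w_i\,l(\hat h,s_i)\ge\mathbb E\,\Phi(\hat w).$$
Put $q=\mathbb E[W\mathbf 1(N\ge n)]/m$. Apply the guarantee of $\mathcal A$ to the distribution $\sum_ip_i\delta_{s_i}$, and use the independence noted in Step 1. This gives
$$\mathbb E\sum_iw_i\,l(\hat h,s_i)\le qm\big(\mathbb E\Phi(p)+\epsilon\big)+(1-q)\sum_il(h_0,s_i).$$
Combining the two displays and taking the infimum over $h_0$,
$$\Phi(\mathbf 1)-\mathbb E\,\Phi(\hat w)\ge q\,(\Gamma-m\epsilon). \tag{5}$$

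To bound $q$, note that weighting by $W/m$ turns the Gamma law of shape $m$ into that of shape $m+1$. Under this weighting, $N$ is distributed as the number of heads before the $(m+1)$-st tail in fair coin tossing. By symmetry and Chebyshev's inequality,
$$q=\Pr\big(\mathrm{Bin}(m+n,\tfrac12)\ge n\big)\ge\Pr\big(\mathrm{Bin}(3n,\tfrac12)\ge n\big)\ge1-\frac{3n/4}{2(n/2+1)^2}\ge\frac{13}{16}.$$
Now (4) and (5) yield $\Gamma\le m\epsilon/(1-c/q)\le9m\epsilon$.

**Step 4: from weights to signs.** Let $\sigma_i=+1$ if $w_i<\ln2$, and $\sigma_i=-1$ otherwise. These are independent uniform signs, and $\mathbb E[w_i\mid\sigma]=1-\sigma_i\ln2$. Thus $\mathbf 1-\sigma/2=(1-c)\mathbf 1+c\,\mathbb E[w\mid\sigma]$. By (2) and (3),
$$R(\mathbf s)\le2c\,\Gamma/m\le18c\,\epsilon\le13\epsilon .$$
Taking the infimum over learners proves the theorem. ∎

## 4. Generalization at the Optimal Rate

We now show that any learner can be made stable, and can be made to generalize, at the cost of constant factors.

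### 4.1 Stability of bagging

Let $\mathcal A$ take $n$ samples. Its *bagged version* $\mathcal B$ (Breiman, 1996) draws $n$ points from its training set, uniformly with replacement, and runs $\mathcal A$ on them. The *leave-one-out instability* of an algorithm $\mathcal B$ on $\mathbf s$ is
$$\beta(\mathcal B,\mathbf s)=\frac1m\sum_{i=1}^m\big|\bar l(\mathcal B_{\mathbf s^{\setminus i}},s_i)-\bar l(\mathcal B_{\mathbf s},s_i)\big| .$$

Soloff et al. (2024) proved that bagging stabilizes any algorithm at a *fixed* testing point. Generalization requires stability at the *deleted* point, which is a different matter. At that point the trivial bound is $n/m$, and an algorithm that memorizes its input attains this order. The next theorem replaces $n/m$ by the excess risk.

**Theorem 3.** *Let $\mathcal B$ be the bagged version of an $(n,\epsilon)$-learner. For every $m\ge2n$ and every $\mathbf s\in\mathcal Z^m$,*
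$$\mathbb E\,e_{\mathbf s}(\mathcal B_{\mathbf s})\le\epsilon\qquad\text{and}\qquad\beta(\mathcal B,\mathbf s)\le30\,\epsilon .$$

*Proof.* The first claim is the guarantee of the learner for the distribution $\mu_{\mathbf s}$.

For the second, let $I=(I_1,\dots,I_n)$ be the indices drawn and let $\hat h$ be the output. Let $u_i$ indicate that $i$ does not occur in $I$. With $x=1-1/m$, we have $\mathbb Eu_i=x^n$. Conditionally on $u_i=1$, the hypothesis $\hat h$ has the law of $\mathcal B_{\mathbf s^{\setminus i}}$. Therefore
$$d_i:=\bar l(\mathcal B_{\mathbf s^{\setminus i}},s_i)-\bar l(\mathcal B_{\mathbf s},s_i)=x^{-n}\,\mathbb E\big[(u_i-x^n)\,l(\hat h,s_i)\big].$$

We couple the $u_i$ with independent signs. Draw $N\sim\mathrm{Poisson}(m\ln2)$ independently of $(I,\hat h)$. If $N\ge n$, extend $I$ by $N-n$ fresh uniform indices. If $N<n$, take instead a list of $N$ fresh uniform indices. In either case we obtain a list of $N$ i.i.d. uniform indices, so the counts of $1,\dots,m$ in it are independent $\mathrm{Poisson}(\ln2)$ variables.

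Let $\tau_i=+1$ if $i$ is absent from this list, and $\tau_i=-1$ otherwise. The $\tau_i$ are independent uniform signs, and
$$\Pr(\tau_i=1\mid I,\hat h)=\kappa u_i+\mathbb E[\mathbf 1(N<n)x^N],\qquad\text{where }\kappa=\mathbb E[\mathbf 1(N\ge n)x^{N-n}].$$
Since $\mathbb E\tau_i=0$, it follows that $\mathbb E[\tau_i\mid I,\hat h]=2\kappa(u_i-x^n)$. Hence
$$\mathbb E[\tau_i\,l(\hat h,s_i)]=q'd_i,\qquad\text{where }q'=2\kappa x^n=\Pr\big(\mathrm{Poisson}((m-1)\ln2)\ge n\big).$$
We have $q'\ge1/2$. For $n=1$ this is immediate. For $n\ge2$ it holds because $(m-1)\ln2\ge n$, and a Poisson variable with integer mean $n$ has median $n$.

Finally, let $\sigma_i=\tau_i$ if $d_i\ge0$, and $\sigma_i=-\tau_i$ otherwise. The $d_i$ are deterministic, so the $\sigma_i$ are again independent uniform signs. By Theorem 2,
$$q'\beta(\mathcal B,\mathbf s)=\mathbb E\,\frac1m\sum_i\sigma_i\,l(\hat h,s_i)\le R(\mathbf s)+2\,\mathbb E\,e_{\mathbf s}(\hat h)\le15\epsilon .\qquad∎$$

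### 4.2 Consequences for IID samples

Adding the two bounds of Theorem 3 shows that, for every $\mathbf s$ of size $m\ge2n$,
$$\frac1m\sum_{i=1}^m\bar l(\mathcal B_{\mathbf s^{\setminus i}},s_i)\le L_{\mathbf s}^*+31\epsilon . \tag{6}$$

**Corollary 4.** *Under the assumptions of Theorem 3, for every $\mu$ and $\mathbf s\sim\mu^m$,*
$$J_\mu(m)\le31\epsilon,\qquad\mathbb E\,e_\mu(\mathcal B_{\mathbf s})\le31\epsilon,\qquad\mathbb E\,|L_\mu(\mathcal B_{\mathbf s})-L_{\mathbf s}(\mathcal B_{\mathbf s})|\le63\epsilon+\frac1{2\sqrt m}.$$

*Proof.* Each $s_i$ is independent of $\mathbf s^{\setminus i}$. Taking expectations in (6) therefore gives
$$\mathbb E\,e_\mu(\mathcal B_{\mathbf s^{\setminus1}})+J_\mu(m)\le31\epsilon .$$
Both terms are nonnegative. This proves the first claim, and the same inequality with $m+1$ samples proves the second. The third follows from (1), because $\mathbb E|V|\le J_\mu(m)+1/(2\sqrt m)$ by bounded differences. ∎

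A term of order $m^{-1/2}$ in the last bound is needed even when $\mathcal H$ has a single element.

We can now compare the best guarantee obtainable through stability with the best guarantee obtainable at all. Define
$$\beta^*(m)=\inf_{\mathcal B}\ \sup_{\mathbf s\in\mathcal Z^m}\big[\mathbb E\,e_{\mathbf s}(\mathcal B_{\mathbf s})+\beta(\mathcal B,\mathbf s)\big],$$
where the infimum is over all algorithms.

**Corollary 5.** *For every learning problem and every $m\ge2$,*
$$\epsilon^*(m-1)\le\beta^*(m)\le31\,\epsilon^*(\lfloor m/2\rfloor).$$

*Proof.* The upper bound is Theorem 3. For the lower bound, suppose the supremum equals $b$ for some algorithm. That algorithm satisfies (6) with $b$ in place of $31\epsilon$. As in the proof of Corollary 4, it is then an $(m-1,b)$-learner. ∎

For the 0–1 loss, $d_i$ is the memorization score of Feldman (2020). Thus worst-case optimal learning, up to constants, never requires average memorization of larger order than the minimax excess risk. This is compatible with results showing that memorization is needed for optimality under a particular prior (Feldman, 2020; Cheng and Barber, 2026).

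## 5. Examples

The proofs for this section are in the Appendix. The first example removes the randomness of bagging.

**Example 3 (Convex problems).** Let $\mathcal H$ be a convex subset of any vector space, and let $l(\cdot,z)$ be convex. If the learner is deterministic, then $\mathcal B_{\mathbf s}$ takes finitely many values. Its mean is a deterministic algorithm that has excess training error at most $\epsilon$ and satisfies (6) and Corollary 4.

An algorithm is *$\gamma$-uniformly stable* if replacing one training sample changes $\bar l(\mathcal A_{\mathbf s},z)$ by at most $\gamma$, for all $\mathbf s$ and $z$. Corollary 5 fails for this stronger notion, and the loss incurred by subsampling is then unavoidable. The lower bound below adapts an argument from private prediction (Dwork and Feldman, 2018; Dagan and Feldman, 2020).

**Example 4 (Uniform stability).** For every $k\ge1$ there is a finite learning problem with $\epsilon^*(n)\le4/\sqrt n$ for all $n$, in which every $\gamma$-uniformly stable $(m,\frac1{8k})$-learner has $m\ge5k^2/(8\gamma)$. In particular, for $m=k^3$, either $\gamma$ or the worst-case excess risk exceeds $m^{-1/3}/8$.

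The last two examples concern the next section. One shows that the restriction to approximate minimizers is needed.

**Example 5 (Underfitting).** In the learnable problem of Example 1, the algorithm $\mathcal A_{\mathbf s}=\{s_1,\dots,s_m\}$ has zero risk under $\mu$. For every finite partition, $r_{\mathcal C}(\mathcal A_{\mathbf s},\mathbf s)=1$ almost surely.

The other shows that the number of cells may have to be doubly exponential in the sample complexity.

**Example 6 (Number of cells).** Let $\mathcal Z=\{0,1\}^D$, $\mathcal H=\{1,\dots,D\}$ and $l(j,z)=z_j$. Then $\epsilon^*(n)\le\sqrt{\ln D/(2n)}$. Let $\mu$ be uniform, and let $\mathcal A$ be ERM with uniform tie-breaking. Every partition with $\limsup_m\mathbb E\,r_{\mathcal C}(\mathcal A_{\mathbf s},\mathbf s)\le1/4$ has at least $2^{D/6}$ cells.

## 6. Necessity of Robustness

We now fix a distribution $\mu$ and make no assumption of learnability. Define
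$$\Lambda_\mu(m)=\mathbb E_{\mathbf s\sim\mu^m}R(\mathbf s)+J_\mu(m).$$
Both terms are nonnegative. We first show that a single partition serves all hypotheses at once, each to the extent that it is good on both the distribution and the training set.

**Theorem 6.** *Suppose that $\Lambda_\mu(k)\le\delta$ for some $k\ge1$ and $\delta>0$, and let $p=\lceil1/\delta\rceil$. There is a partition $\mathcal C$ with $K\le p^{4p^k}$ cells such that, for every $m$ and $\mathbf s\sim\mu^m$,*
$$\mathbb E\sup_{h\in\mathcal H}\big[r_{\mathcal C}(h,\mathbf s)-46\,e_\mu(h)-2\,e_{\mathbf s}(h)\big]\le93\,\delta+6\,\Lambda_\mu(m)+3\sqrt{K/m}.$$

For a pair of hypotheses, write
$$f_{g,h}=|l(g,\cdot)-l(h,\cdot)|,\qquad P_\mu(g,h)=2e_\mu(g)+2e_\mu(h),$$
and define $P_{\mathbf s}$ in the same way. The proof uses two lemmas.

**Lemma 7.** *For either choice of sign, the random variable*
$$Y_\pm(\mathbf s)=\sup_{g,h}\big[\pm(\mu_{\mathbf s}-\mu)f_{g,h}-P_{\mathbf s}(g,h)-P_\mu(g,h)\big]$$
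*satisfies $\mathbb EY_\pm(\mathbf s)\le4\Lambda_\mu(m)$ for $\mathbf s\sim\mu^m$.*

*Proof.* Let $\mathbf t$ be an independent copy of $\mathbf s$. Since $P_\mu=\mathbb EP_{\mathbf t}-4J_\mu(m)$, Jensen's inequality gives
$$\mathbb EY_\pm\le4J_\mu(m)+\mathbb E\sup_{g,h}\big[\pm(\mu_{\mathbf s}-\mu_{\mathbf t})f_{g,h}-P_{\mathbf s}(g,h)-P_{\mathbf t}(g,h)\big].$$
The penalty $P_{\mathbf s}+P_{\mathbf t}$ has two parts. One is unchanged when $s_i$ and $t_i$ are exchanged. The other, $-4L^*_{\mathbf s}-4L^*_{\mathbf t}$, does not depend on $(g,h)$ and can be taken outside the supremum. We may therefore attach a sign $\sigma_i$ to each difference $f_{g,h}(s_i)-f_{g,h}(t_i)$ without changing the expectation.

Splitting the supremum between $\mathbf s$ and $\mathbf t$ now gives
$$\mathbb EY_\pm\le4J_\mu(m)+2\,\mathbb E\sup_{g,h}\Big[\frac1m\sum_i\sigma_if_{g,h}(s_i)-P_{\mathbf s}(g,h)\Big].$$
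By contraction, we may replace $f_{g,h}$ by $l(g,\cdot)-l(h,\cdot)$. The supremum then separates into one over $g$ and one over $h$, each with expectation $\mathbb ER(\mathbf s)$. ∎

Call $g$ and $h$ *neighbors* if
$$\mu f_{g,h}\le10\big(e_\mu(g)+e_\mu(h)\big)+33\delta .$$

**Lemma 8.** *If $\Lambda_\mu(k)\le\delta$, then every finite set $G\subseteq\mathcal H$ in which no two distinct members are neighbors has $|G|\le4p^k$.*

*Proof.* Let $\mathbf t\sim\mu^k$. Taking $g=h$ shows that $Y_-(\mathbf t)\ge-4e_{\mathbf t}(h)-4e_\mu(h)$ for every fixed $h$. Letting $e_\mu(h)\to0$, we see that the negative part of $Y_-(\mathbf t)$ has mean at most $4J_\mu(k)\le4\delta$. By Lemma 7 its positive part has mean at most $8\delta$. So $Y_-(\mathbf t)\le16\delta$ with probability at least $1/2$.

Call $g$ *typical* for $\mathbf t$ if $e_{\mathbf t}(g)\le4(e_\mu(g)+\delta)$. By Markov's inequality, each $g$ is typical with probability at least $3/4$. Hence there is a $\mathbf t$ with $Y_-(\mathbf t)\le16\delta$ for which at least $|G|/4$ members of $G$ are typical. Any two distinct typical members $g,h$ satisfy
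$$\mu_{\mathbf t}f_{g,h}\ge\mu f_{g,h}-16\delta-P_{\mathbf t}(g,h)-P_\mu(g,h)\ge\mu f_{g,h}-32\delta-10\big(e_\mu(g)+e_\mu(h)\big)>\delta .$$

Divide $[0,1]$ into $p$ intervals of length at most $\delta$. To each typical $g$, assign the list of intervals containing $l(g,t_1),\dots,l(g,t_k)$. By the last display these lists are distinct, so $|G|/4\le p^k$. ∎

*Proof of Theorem 6.* We build a set $G$ greedily. As long as some hypotheses have no neighbor in $G$, add one of them whose excess risk is within $\delta$ of the infimum over such hypotheses. By Lemma 8, the process stops after at most $4p^k$ steps.

Given $h$, let $g$ be its first neighbor to enter $G$. When $g$ was chosen, $h$ was also a candidate. Hence
$$e_\mu(g)\le e_\mu(h)+\delta,\qquad\mu f_{g,h}\le20\,e_\mu(h)+43\delta. \tag{7}$$

Put two points in the same cell if, for every member of $G$, their losses lie in the same one of the $p$ intervals. This gives a partition $\mathcal C$ with at most $p^{|G|}$ cells. On each cell, $l(g,\cdot)$ varies by at most $\delta$. So for $z\in C(s_i)$,
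$$|l(h,s_i)-l(h,z)|\le f_{g,h}(s_i)+\delta+f_{g,h}(z).$$
Average over $z$ and $i$, and write $\Delta=\Delta_{\mathcal C}(\mathbf s)$. We obtain
$$\begin{aligned}r_{\mathcal C}(h,\mathbf s)&\le\mu_{\mathbf s}f_{g,h}+\delta+\mu f_{g,h}+\Delta\\&\le2\mu f_{g,h}+Y_+(\mathbf s)+P_{\mathbf s}(g,h)+P_\mu(g,h)+\delta+\Delta .\end{aligned}$$
Since $r_{\mathcal C}(g,\mathbf s)\le\delta$, Theorem 1 and (1) give $e_{\mathbf s}(g)\le e_\mu(g)+V(\mathbf s)+\delta+\Delta$. Substituting this and (7),
$$r_{\mathcal C}(h,\mathbf s)\le46\,e_\mu(h)+2\,e_{\mathbf s}(h)+93\delta+Y_+(\mathbf s)+2V(\mathbf s)+3\Delta .$$
The last three terms do not depend on $h$. Their expectations are at most $4\Lambda_\mu(m)$, $2\Lambda_\mu(m)$ and $3\sqrt{K/m}$, respectively. ∎

We turn to the asymptotic statement. Let $\mathbf s(m)$ be the first $m$ terms of an i.i.d. sequence with law $\mu$, and write $h_m=\mathcal A_{\mathbf s(m)}$.

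**Definition 3.** With all limits holding almost surely, the algorithm $\mathcal A$

1. is an *asymptotic minimizer* if $e_{\mathbf s(m)}(h_m)\to0$;
2. is *consistent* if $e_\mu(h_m)\to0$;
3. *generalizes* if $\limsup_m[L_\mu(h_m)-L_{\mathbf s(m)}(h_m)]\le0$;
4. is *mean robust* if for every $\eta>0$ there is a finite partition $\mathcal C$, not depending on the samples, with $\limsup_mr_{\mathcal C}(h_m,\mathbf s(m))\le\eta$.

The third item is the definition of Xu and Mannor, who proved it equivalent to their weak robustness.

**Theorem 9.** *For any learning problem, any distribution $\mu$ and any asymptotic minimizer $\mathcal A$, the following are equivalent:*

- *(a) $\mathcal A$ is mean robust;*
- *(b) $\mathcal A$ generalizes;*
- *(c) $\mathcal A$ is consistent and $J_\mu(m)\to0$.*

*Proof.* That (a) implies (b) follows from Theorem 1, since $\Delta_{\mathcal C}(\mathbf s(m))\to0$ almost surely for each fixed $\mathcal C$.

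Assume (b). By bounded differences, $V(\mathbf s(m))-J_\mu(m)\to0$ almost surely. Then (1) gives $\limsup_m[e_\mu(h_m)+J_\mu(m)]\le0$. Both terms are nonnegative, so (c) holds.

Assume (c). We first show that $\Lambda_\mu(m)\to0$. Let $T=\{i:\sigma_i=-1\}$, so that $\mathbf 1-\sigma/2=\frac12\mathbf 1+\mathbf 1_T$. The function $\Phi$ is superadditive, so (2) gives
$$R(\mathbf s)\le L^*_{\mathbf s}-\frac2m\,\mathbb E_\sigma\Phi(\mathbf 1_T).$$
For fixed $T$, the expectation of $\Phi(\mathbf 1_T)$ over $\mathbf s$ is $|T|\,(L^*_\mu-J_\mu(|T|))$, with the convention $J_\mu(0)=0$. Also $\mathbb EL^*_{\mathbf s}\le L_\mu^*$ and $\mathbb E|T|=m/2$. Hence $\mathbb ER(\mathbf s)\le2\,\mathbb EJ_\mu(|T|)$. This tends to zero, because $J_\mu$ is bounded and $|T|\to\infty$ in probability.

Given $\eta>0$, we may therefore apply Theorem 6 with $\delta=\eta/93$. The supremum in that theorem changes by at most $5/m$ when one sample is changed. By bounded differences, its limit superior is at most $\eta$ almost surely. Since $e_\mu(h_m)$ and $e_{\mathbf s(m)}(h_m)$ tend to zero, (a) follows. ∎

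In a learnable problem the condition on $J_\mu$ holds automatically, as was first shown, with a slower rate, by Shalev-Shwartz et al. (2010). Our bounds give the following.

**Corollary 10.** *In a learnable problem, an asymptotic minimizer is consistent if and only if it is mean robust.*

*Moreover, given $\delta>0$, choose $n$ with $44\,\epsilon^*(n)\le\delta$ and let $p=\lceil1/\delta\rceil$. Every $\mu$ has a partition $\mathcal C$ with $K\le p^{4p^{2n}}$ cells such that, for every algorithm $\mathcal A$, every $m\ge2n$ and $\mathbf s\sim\mu^m$,*
$$\mathbb E\,r_{\mathcal C}(\mathcal A_{\mathbf s},\mathbf s)\le46\,\mathbb E\,e_\mu(\mathcal A_{\mathbf s})+2\,\mathbb E\,e_{\mathbf s}(\mathcal A_{\mathbf s})+99\,\delta+3\sqrt{K/m}.$$

*Proof.* Theorem 2 and Corollary 4 give $\Lambda_\mu(m)\le44\,\epsilon^*(n)$ for all $\mu$ and all $m\ge2n$. Apply Theorem 9, and apply Theorem 6 with $k=2n$. ∎

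## 7. Discussion

Learnability does not make a hypothesis set simple, but it does make its near-minimizers simple. This has two consequences. Every consistent asymptotic minimizer is robust on finite partitions. And the minimax rate can always be attained, up to constants in the accuracy and the sample size, by a stable algorithm that generalizes. We close with questions that our results leave open.

- *Improper learning.* Step 3 in the proof of Theorem 2 uses the fact that the learner outputs a member of the set with which it competes. In that setting, (6) converts a guarantee for i.i.d. samples into a transductive one. Our proof does not cover the corresponding question for improper learners (Asilis et al., 2024; Dughmi et al., 2025).
- *Deterministic algorithms.* Theorem 3 concerns the loss averaged over the resampling. We do not know how much of it survives for deterministic algorithms in non-convex problems.
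- *Fewer cells.* By Example 6, the number of cells can be far too large for Theorem 1 to recover the optimal rate. It would be useful to identify the problems in which a small partition suffices.
- *Dependent samples.* Theorems 2 and 3 hold for every training set, whereas Section 6 relies on independence. Whether robustness remains necessary for samples from a Markov chain is a natural next question.

## Appendix A. Proofs

### A.1 Proof of Example 3

Let $\bar h_{\mathbf s}$ be the mean of $\mathcal B_{\mathbf s}$. By convexity, $l(\bar h_{\mathbf s},z)\le\bar l(\mathcal B_{\mathbf s},z)$ for every $z$. So the bounds on the training error, the leave-one-out error (6) and the risk all carry over. The bound on the generalization gap follows from (1), exactly as in Corollary 4. ∎

### A.2 Proof of Example 4

Let $\mathcal Z=\{0\}\cup(\{1,\dots,k\}\times\{\pm1\})$ and $\mathcal H=\{\pm1\}^k\cup\{\bot\}$. The hypothesis $\bot$ has loss $1/k$ everywhere. A hypothesis $b\in\{\pm1\}^k$ has $l(b,0)=0$ and $l(b,(i,y))=\mathbf 1(b_i\ne y)$. In particular, $L^*_\mu\le1/k$ for every $\mu$.

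*Upper bound.* If $n\le k^2$, output $\bot$, which has excess risk at most $1/k\le1/\sqrt n$. Otherwise use ERM, and put $\lambda=k/\sqrt n\le1$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E_ze^{-\lambda l(h,z)}\le e^{-\lambda(1-\lambda/2)L_\mu(h)}.$$
Summing the resulting exponential moments over $h$ and applying Jensen's inequality,
$$\mathbb E\max_h\big[(1-\lambda/2)L_\mu(h)-L_{\mathbf s}(h)\big]\le\frac{\ln|\mathcal H|}{\lambda n}.$$
We also have $\mathbb EL^*_{\mathbf s}\le L^*_\mu$ and $(1-\lambda/2)^{-1}\le1+\lambda\le2$. So the expected excess risk of ERM is at most
$$\lambda L_\mu^*+\frac{2\ln|\mathcal H|}{\lambda n}\le\frac1{\sqrt n}+\frac{2(k+1)\ln2}{k\sqrt n}\le\frac4{\sqrt n}.$$

*Lower bound.* Let $\mu_b$ put mass $1/k^2$ on each $(i,b_i)$ and the remaining mass on $0$. Its optimal risk is zero. Draw $b$ and $i$ uniformly, and then $\mathbf s\sim\mu_b^m$. The bound $1/(8k)$ on the excess risk implies
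$$\Pr(\mathcal A_{\mathbf s}=\bot)\le\tfrac18\qquad\text{and}\qquad\mathbb E\,l(\mathcal A_{\mathbf s},(i,b_i))\le\tfrac18 .$$
For $h\ne\bot$, the losses at $(i,+1)$ and $(i,-1)$ sum to one. Hence $\mathbb E\,l(\mathcal A_{\mathbf s},(i,-b_i))\ge3/4$.

Form $\mathbf s'$ by replacing every copy of $(i,b_i)$ in $\mathbf s$ with $(i,-b_i)$. This is a sample from $\mu_{b'}$, where $b'$ is $b$ with coordinate $i$ flipped. Since $(b',i)$ is again uniform, $\mathbb E\,l(\mathcal A_{\mathbf s'},(i,-b_i))\le1/8$. The sets $\mathbf s$ and $\mathbf s'$ differ in $m/k^2$ places on average, so uniform stability gives $\gamma m/k^2\ge5/8$. ∎

### A.3 Proof of Example 5

The problem is learnable because the empty set has zero loss everywhere. The output of $\mathcal A$ has loss one at every training sample and loss zero $\mu$-almost everywhere. So every term in Definition 1 equals one. ∎

### A.4 Proof of Example 6

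The rate follows by applying Hoeffding's maximal inequality to ERM.

Fix a partition, and let $\pi_j$ be the conditional probability that $z_j=1$ given the cell of $z$. By the law of large numbers, $r_{\mathcal C}(j,\mathbf s)\to\mathbb E[2\pi_j(1-\pi_j)]$ for each of the finitely many $j$. By symmetry, $\mathcal A_{\mathbf s}$ is uniform on $\mathcal H$. The assumption therefore gives
$$\frac1D\sum_j\mathbb E\min(\pi_j,1-\pi_j)\le\frac1D\sum_j\mathbb E[2\pi_j(1-\pi_j)]\le\frac14 .$$
Let $H_2$ be the binary entropy function. By subadditivity and concavity, the conditional entropy of $z$ given its cell is at most $D\,H_2(1/4)\le5D/6$ bits. Since $z$ has entropy $D$, the cell has entropy at least $D/6$. So there are at least $2^{D/6}$ cells. ∎
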